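# Transfer Learning for High-dimensional Quantile Regression: An Elementary Proof of the Statistical Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, He and Zhou (2024) bound the $\ell_1/\ell_2$-errors of a two-step transfer estimator for high-dimensional smoothed quantile regression. We give a short, self-contained proof of their main theorem that uses no empirical process theory. A scalar Chernoff bound controls the empirical loss at the points of one lattice, and Jensen's inequality carries the lower bound from the lattice to an $\ell_1$-ball. The resulting inequality handles both the transferring step and the debiasing step. The rates and the probability $1-p^{-1}$ are retained, and several hypotheses, including both lower bounds on the bandwidths, turn out to be unnecessary.

## 1 Introduction

A small target sample can be supplemented by samples from related source populations. A standard method in high-dimensional regression first fits an $\ell_1$-penalized estimator to the pooled data and then corrects it on the target data (Li et al., 2022; Tian & Feng, 2023). Qiao et al. (2024) combine this method with the convolution-smoothed quantile loss (Fernandes et al., 2021; Tan et al., 2022). Their main result, Theorem 3.1, bounds the estimation error when the source coefficients are close to the target coefficient in $\ell_1$-norm.

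The difficulty is to bound the empirical loss from below in all directions at once, although its curvature is concentrated in a window whose width is the bandwidth. We show that convexity does this work. If $H$ is convex and $V,V'$ are independent, finitely valued random vectors with mean $v$, then

$$H(v)\ \ge\ 2\,\mathbb E H(V/2)-\mathbb E H(V-V'). \tag{1}$$

When $V$ and $V'$ are random roundings of $v$, the right side involves only lattice points, where a union bound suffices.

**Comparison with earlier proofs and our contribution**

Qiao et al. (2024) prove a separate restricted strong convexity proposition for each step. Each uses two truncations, Bousquet's version of Talagrand's inequality, symmetrization, a Gaussian comparison theorem and peeling. Zhang & Zhu (2022, Theorem 1) obtain the same rates, also through two restricted strong convexity lemmas, with a boundedness condition on the covariates and bandwidths of prescribed order. Huang et al. (2022, Theorem 2.2) obtain them for the unsmoothed loss and bounded covariates, in the framework of Belloni & Chernozhukov (2011). The later papers of Bai et al. (2024) and Xing et al. (2026) study different estimators. One could also adapt the general theory for Lipschitz losses (van de Geer, 2008), which rests on symmetrization, contraction and a concentration inequality for suprema.

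Our proof needs none of these tools, and it has no cone conditions or separate gradient bounds. Its ingredients are Taylor's formula and the inequalities of Hölder, Markov and Jensen.

Several of its ideas are borrowed. The random rounding is Maurey's (Pisier, 1981). The closest relative of our Lemma A.1 is the transfer principle of Oliveira (2013, Lemma 5.1), which extends a lower bound for a quadratic form from sparse vectors to all vectors. The $\ell_1$-weighted union bound over a lattice comes from Barron et al. (2008) and Chatterjee & Barron (2014), who combine it with unbiased rounding and an expansion of a smooth likelihood. Pollard (1991) used convexity in place of empirical process theory for median regression in fixed dimension. The localization along a segment follows van de Geer (2008), and the smoothing bias bound follows Tan et al. (2022). Lemma A.2 is the usual pooling bias bound (Qiao et al., 2024, Lemma A.1), which we reprove. Our contribution is the use of (1), which makes rounding work for a convex loss that need not be smooth.

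We close with notation. For a positive semidefinite matrix $M$, write $\|v\|_M=(v^{\mathrm T}Mv)^{1/2}$. The norm $\|\cdot\|_1$ of a matrix is its $\ell_1$ operator norm. The vector $v_{\mathcal S}$ is the restriction of $v$ to the coordinates in $\mathcal S$, and $e_1,\dots,e_p$ is the standard basis. We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$. Throughout, $p\ge2$ and $s\ge1$.

## 2 Methodology

### 2.1 Problem setup

Index the target by $0$ and the transferable sources by $\mathcal A_m$, and put $\mathcal I=\{0\}\cup\mathcal A_m$. For each $k\in\mathcal I$ we observe $n_k$ copies $(x_i^{(k)},y_i^{(k)})$ of a pair in $\mathbb R^p\times\mathbb R$ satisfying

$$y^{(k)}=(x^{(k)})^{\mathrm T}\omega^{(k)}+\epsilon^{(k)},\qquad \mathbb P(\epsilon^{(k)}\le0\mid x^{(k)})=\tau\in(0,1).$$

All observations are independent. The parameter of interest is $\beta^*=\omega^{(0)}$, and

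$$\|\beta^*\|_0\le s,\qquad \max_{k\in\mathcal I}\|\omega^{(k)}-\beta^*\|_1\le m .$$

Let $n=n_0+n_{\mathcal A_m}=\sum_{k\in\mathcal I}n_k$ and $\alpha_k=n_k/n$.

Let $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$, and let $W$ be a random variable whose density is the kernel $K$. The smoothed loss with bandwidth $b\ge0$ is

$$\rho_{\tau,b}(u)=\mathbb E\rho_\tau(u+bW).$$

Like $\rho_\tau$, it is convex and $1$-Lipschitz. For nonempty $J\subseteq\mathcal I$, define

$$\hat Q_b^J(\theta)=\Big(\sum_{k\in J}n_k\Big)^{-1}\sum_{k\in J}\sum_{i=1}^{n_k}\rho_{\tau,b}\big(y_i^{(k)}-\theta^{\mathrm T}x_i^{(k)}\big).$$

### 2.2 The algorithm with an $\ell_1$-norm constrained transferring set

The Oracle $\ell_1$-Trans-SQR estimator (Qiao et al., 2024, Algorithm 1) is computed in two steps:

$$\begin{aligned}
\text{Transferring step:}\quad&\hat\omega\in\arg\min_\omega\big\{\hat Q_h^{\mathcal I}(\omega)+\lambda_\omega\|\omega\|_1\big\},\\
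\text{Debiasing step:}\quad&\hat\beta\in\arg\min_\beta\big\{\hat Q_g^{\{0\}}(\beta)+\lambda_\delta\|\beta-\hat\omega\|_1\big\}.
\end{aligned}$$

We have written the second step in the variable $\beta=\hat\omega+\delta$. The results hold for every choice of minimizers.

## 3 Statistical theory

The following conditions are imposed for every $k\in\mathcal I$.

**Assumption 3.1.** Almost surely, the conditional density $f^{(k)}$ of $\epsilon^{(k)}$ given $x^{(k)}$ is $l_0$-Lipschitz, and $0<\underline f\le f^{(k)}(0)\le\bar f$.

**Assumption 3.2.** $K$ is a symmetric probability density with $\kappa_2=\mathbb EW^2<\infty$. Write $\kappa_1=\mathbb E|W|$.

**Assumption 3.3.** The matrix $\Sigma^{(k)}=\mathbb E\,x^{(k)}(x^{(k)})^{\mathrm T}$ has eigenvalues at least $\gamma>0$ and diagonal entries at most $\sigma_x^2$. For all $w\ne0$ and $t\ge0$,

$$\mathbb P\big(|w^{\mathrm T}x^{(k)}|\ge v_0\|w\|_{\Sigma^{(k)}}\,t\big)\le e^{-t}.$$

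Integration of this tail and the triangle inequality give, for integers $j\ge1$,

$$\mathbb E|w^{\mathrm T}x^{(k)}|^j\le j!\,\big(v_0\|w\|_{\Sigma^{(k)}}\big)^j,\qquad \|w\|_{\Sigma^{(k)}}\le\sigma_x\|w\|_1. \tag{2}$$

Let $Q^{(k)}(\theta)=\mathbb E\{\rho_\tau(y^{(k)}-\theta^{\mathrm T}x^{(k)})-\rho_\tau(y^{(k)})\}$ be the unsmoothed risk. If $F^{(k)}$ is the distribution function of $f^{(k)}$, then

$$\nabla Q^{(k)}(\theta)=\mathbb E\big[\{F^{(k)}((\theta-\omega^{(k)})^{\mathrm T}x^{(k)})-\tau\}\,x^{(k)}\big].$$

Each $Q^{(k)}$ is convex and twice continuously differentiable, with a nondegenerate minimum at $\omega^{(k)}$. Hence $\sum_{k\in\mathcal I}\alpha_kQ^{(k)}$ is coercive and has a minimizer $\omega^*$.

**Assumption 3.4.** The matrices

$$\tilde\Sigma=\sum_{k\in\mathcal I}\alpha_k\int_0^1\nabla^2Q^{(k)}\big((1-t)\beta^*+t\omega^*\big)dt,\qquad \tilde\Sigma^{(k)}=\int_0^1\nabla^2Q^{(k)}\big((1-t)\beta^*+t\omega^{(k)}\big)dt$$

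satisfy $\|\tilde\Sigma^{-1}\tilde\Sigma^{(k)}\|_1\le C_1$.

These are Assumptions 3.1–3.4 of Qiao et al. (2024), with $\omega^*$ and the Hessians understood as in their Appendix B.1. We have omitted their upper bound on $K$ and the integrated curvature condition in their Assumption 3.1. We call $\underline f,\bar f,l_0,\kappa_1,\kappa_2,v_0,\sigma_x,\gamma,C_1$ the *model constants*, and set

$$\Sigma=\Sigma^{(0)},\qquad b_0=\frac{\underline f}{2l_0\kappa_1},\qquad B=\frac{l_0\kappa_2}{2},\qquad r=\frac1{\sigma_x}\min\Big\{\frac{\underline f}{72\,l_0v_0^3},\ \frac{8v_0}{\underline f}\Big\}.$$

### 3.1 Estimation with an $\ell_1$-norm constrained transferring set

**Proposition 3.1.** (Local lower bound for the loss) Let Assumptions 3.1–3.3 hold. Let $J\subseteq\mathcal I$ have $N=\sum_{k\in J}n_k\ge\log p$, and put $M=N^{-1}\sum_{k\in J}n_k\Sigma^{(k)}$. Let $0\le b\le b_0$, and let $\theta$ be a nonrandom vector with

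$$\sum_{k\in J}n_k\nabla Q^{(k)}(\theta)=0,\qquad\max_{k\in J}\|\theta-\omega^{(k)}\|_1\le r. \tag{3}$$

Then with probability at least $1-(2p)^{-1}$, every $v$ with $\|v\|_1\le r$ satisfies

$$\hat Q_b^J(\theta+v)-\hat Q_b^J(\theta)\ \ge\ \frac{\underline f}{32}\|v\|_M^2-Bb^2\|v\|_M-L\sqrt{\frac{\log p}{N}}\,\|v\|_1, \tag{4}$$

where $L$ depends only on the model constants.

Neither $r$ nor $L$ depends on the bandwidth. Applying the proposition to the pooled sample and then to the target sample gives the main theorem.

**Theorem 3.1.** Let Assumptions 3.1–3.4 hold. Take $\lambda_\omega=C_\omega\sqrt{\log(p)/n}$ and $\lambda_\delta=C_\delta\sqrt{\log(p)/n_0}$, with constants $C_\omega\ge2L$ and $C_\delta\ge2(L+B\sigma_x)$. There is a constant $C$, depending only on $C_\omega$ and the model constants, with the following property. Suppose

$$m\le s\sqrt{\log(p)/n_0},\qquad n_0\ge Cs^2\log p,$$

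$$0\le h\le\min\{b_0,(s^{1/2}\lambda_\omega)^{1/2}\},\qquad 0\le g\le(\log(p)/n_0)^{1/4}.$$

Then with probability at least $1-p^{-1}$,

$$\|\hat\beta-\beta^*\|_\Sigma\lesssim\sqrt m\Big(\frac{\log p}{n_0}\Big)^{1/4}+\sqrt s\Big(\frac{\log p}{n_0}\Big)^{1/4}\Big(\frac{\log p}{n_{\mathcal A_m}+n_0}\Big)^{1/4}, \tag{5}$$

$$\|\hat\beta-\beta^*\|_1\lesssim s\sqrt{\frac{\log p}{n_{\mathcal A_m}+n_0}}+m. \tag{6}$$

The implied constants depend only on $C_\omega$, $C_\delta$ and the model constants.

**Remark 3.1.** This contains Theorem 3.1 of Qiao et al. (2024). Bound (5) is theirs, and it also holds for $\|\cdot\|_2\le\gamma^{-1/2}\|\cdot\|_\Sigma$. Their $\ell_1$-bound is (6) with the additional term $\sqrt{sm}\,(\log(p)/n)^{1/4}$, the geometric mean of the other two. We do not need their conditions $n_{\mathcal A_m}\gtrsim n_0$, $h\gtrsim\log(p)/n$ and $g\gtrsim s\log(p)/n_0$. In particular, the unsmoothed estimator $h=g=0$ is covered.

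**Remark 3.2.** We have spelled out two conventions that are implicit in the original statement: constants may depend on $\gamma$, and $C$ is chosen after the penalty constants. Both are necessary. If the first covariate is always smaller in absolute value than $\min(\lambda_\omega,\lambda_\delta)$, then the Lipschitz property of the loss forces $\hat\beta_1=\hat\omega_1=0$, however large $\beta_1^*$ is. For Rademacher covariates, this can be arranged by scaling down the first coordinate, or by increasing $C_\omega$ and $C_\delta$ with $C$ fixed.

## 4 Conclusion

The guarantee for Oracle $\ell_1$-Trans-SQR follows from one inequality, (4), and convexity reduces that inequality to scalar deviation bounds on a lattice. Only the expected loss is differentiated, so the bandwidths may be arbitrarily small. The conditions on $m$ and $n_0$ enter only through (11) below. The theorem therefore remains true whenever $m$, $s^2\log(p)/n$ and $\log(p)/n_0$ are below a sufficiently small constant.

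# A Appendix: Proofs of the main results

## A.1 Technical Lemmas

For a positive integer $q$, define the finite set

$$\Lambda_q=\Big\{w\in\frac r{2q}\mathbb Z^p:\ \|w\|_1\le2r\Big\}.$$

**Lemma A.1.** Let $M$ be positive semidefinite with diagonal entries at most $\sigma_x^2$, and let $c,\bar c,\mu\ge0$. Suppose that $H:\mathbb R^p\to\mathbb R$ is convex and

$$c\|w\|_M^2-\mu\|w\|_1\le H(w)\le\bar c\|w\|_M^2+\mu\|w\|_1\qquad\text{for all }w\in\Lambda_q. \tag{7}$$

Then every $v\in\mathbb R^p$ with $\|v\|_1\le r$ satisfies

$$H(v)\ge\frac c2\|v\|_M^2-\Big(3\mu+\frac{2\bar c\,\sigma_x^2r}{q}\Big)\|v\|_1.$$

**Lemma A.2.** Under Assumptions 3.1, 3.3 and 3.4, $\|\omega^*-\beta^*\|_1\le C_1m$.

Both lemmas are proved in Appendix B.

## A.2 Proof of Proposition 3.1

Number the observations from the populations in $J$ by $i=1,\dots,N$. Write $\omega_i,\Sigma_i,F_i,f_i$ for the coefficient, second-moment matrix, conditional error distribution function and conditional error density of observation $i$. Put $d_i=x_i^{\mathrm T}(\theta-\omega_i)$ and

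$$Z_i(w)=\rho_{\tau,b}(\epsilon_i-d_i-x_i^{\mathrm T}w)-\rho_{\tau,b}(\epsilon_i-d_i),\qquad G(w)=\frac1N\sum_{i=1}^NZ_i(w).$$

The left side of (4) is $G(v)$. We verify (7) for $G$ minus a linear function. Fix $w$ with $\|w\|_1\le2r$.

**The mean.** The identity $\rho_\tau(a-u)-\rho_\tau(a)=\int_0^u\{\mathbb 1(a\le z)-\tau\}dz$ and Fubini's theorem give

$$\mathbb E\{Z_i(w)\mid x_i\}=\int_0^{x_i^{\mathrm T}w}\psi_i(d_i+z)\,dz,\qquad\psi_i(z)=\mathbb E_WF_i(z-bW)-\tau.$$

Since $f_i$ is $l_0$-Lipschitz, $\mathbb EW=0$ and $l_0\kappa_1b\le\underline f/2$,

$$|\psi_i(z)-\{F_i(z)-\tau\}|\le Bb^2,\qquad|\psi_i'(z)-f_i(0)|\le\underline f/2+l_0|z|. \tag{8}$$

Let $\pi=N^{-1}\sum_i\mathbb E\{\psi_i(d_i)x_i\}$. The first condition in (3) says that $\sum_i\mathbb E[\{F_i(d_i)-\tau\}x_i]=0$. The first bound in (8) therefore yields

$$|\pi^{\mathrm T}w|\le\frac{Bb^2}N\sum_i\mathbb E|x_i^{\mathrm T}w|\le Bb^2\|w\|_M. \tag{9}$$

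By Taylor's formula and the second bound in (8),

$$\Big|\mathbb E\{Z_i(w)\mid x_i\}-\psi_i(d_i)x_i^{\mathrm T}w-\tfrac12f_i(0)(x_i^{\mathrm T}w)^2\Big|\le\tfrac12\big\{\underline f/2+l_0|d_i|+l_0|x_i^{\mathrm T}w|\big\}(x_i^{\mathrm T}w)^2.$$

We have $\|\theta-\omega_i\|_1+\|w\|_1\le3r$. By Hölder's inequality, (2) with $j=3$, and the definition of $r$, the right side has expectation at most

$$\tfrac12\big(\underline f/2+18\,l_0v_0^3\sigma_xr\big)\|w\|_{\Sigma_i}^2\le\tfrac38\underline f\,\|w\|_{\Sigma_i}^2.$$

Averaging over $i$ and using $\underline f\le f_i(0)\le\bar f$, we obtain

$$\tfrac18\underline f\,\|w\|_M^2\le\mathbb EG(w)-\pi^{\mathrm T}w\le\tfrac78\bar f\,\|w\|_M^2. \tag{10}$$

**The deviation at one point.** Let $t=\underline f/(32v_0^2)$, so that $tv_0\|w\|_{\Sigma_i}\le2tv_0\sigma_xr\le1/2$. Since $|Z_i(w)|\le|x_i^{\mathrm T}w|$, expanding the exponential and using (2) gives

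$$\mathbb Ee^{\pm tZ_i(w)}\le1\pm t\,\mathbb EZ_i(w)+\sum_{j\ge2}\big(tv_0\|w\|_{\Sigma_i}\big)^j\le\exp\Big\{\pm t\,\mathbb EZ_i(w)+\frac{t\underline f}{16}\|w\|_{\Sigma_i}^2\Big\}.$$

By independence and Markov's inequality, for any $\mu>0$,

$$\mathbb P\Big\{|G(w)-\mathbb EG(w)|>\frac{\underline f}{16}\|w\|_M^2+\mu\|w\|_1\Big\}\le2e^{-tN\mu\|w\|_1}.$$

**The union bound.** Take

$$q=\Big\lceil\sqrt{N/\log p}\,\Big\rceil,\qquad\mu=\frac{12q\log p}{trN}.$$

A nonzero point of $\Lambda_q$ has $\|w\|_1=jr/(2q)$ for some integer $j\ge1$, and the last probability is then at most $2p^{-6j}$. Such a point is a sum of $j$ of the $2p$ vectors $\pm re_l/(2q)$, so there are at most $(2p)^j$ of them. At $w=0$ there is no deviation. The total failure probability on $\Lambda_q$ is thus at most

$$2\sum_{j\ge1}(2p^{-5})^j\le8p^{-5}\le(2p)^{-1}.$$

Outside this event, (10) shows that the convex function $H(w)=G(w)-\pi^{\mathrm T}w$ satisfies (7) with $c=\underline f/16$ and $\bar c=\bar f$. Since $N\ge\log p$, we have $\sqrt{N/\log p}\le q\le2\sqrt{N/\log p}$. Lemma A.1 and (9) now give (4), with $L=72/(tr)+2\bar f\sigma_x^2r$. $\square$

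## A.3 Proof of Theorem 3.1

Put

$$D=B+2\gamma^{-1/2},\qquad R=16D^2s\lambda_\omega/\underline f+4(C_1+1)m.$$

The hypotheses give $s\lambda_\omega\le C_\omega C^{-1/2}$, $m\le C^{-1/2}$ and $g\le C^{-1/4}$. We may therefore choose $C$ so large that

$$8R<r,\qquad n_0\ge\log p,\qquad g\le b_0. \tag{11}$$

By Lemma A.2, $\|\omega^*-\omega^{(k)}\|_1\le(C_1+1)m\le r$ for all $k\in\mathcal I$. So Proposition 3.1 applies with $(J,\theta,b)=(\mathcal I,\omega^*,h)$ and with $(J,\theta,b)=(\{0\},\beta^*,g)$. Both conclusions hold with probability at least $1-p^{-1}$, and the rest of the proof is deterministic.

In each step, let $\hat\theta$ be the minimizer and set

$$v=\frac{\hat\theta-\theta}{\max\{1,\ \|\hat\theta-\theta\|_1/r\}}.$$

Then $\|v\|_1\le r$, so (4) applies. By convexity, the penalized objective is no larger at $\theta+v$ than at $\theta$. Moreover, $\|v\|_1<r$ implies $v=\hat\theta-\theta$.

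**Transferring step.** Let $\mathcal S$ be the support of $\beta^*$. Lemma A.2 gives $\|\omega^*_{\mathcal S^c}\|_1\le C_1m$, so

$$\|\omega^*+v\|_1-\|\omega^*\|_1\ge\|v\|_1-2\|v_{\mathcal S}\|_1-2\|\omega^*_{\mathcal S^c}\|_1\ge\|v\|_1-2\sqrt{s/\gamma}\,\|v\|_M-2C_1m.$$

Multiply by $\lambda_\omega$ and add (4). The resulting left side is the change in the objective, which is nonpositive. Since $h^2\le\sqrt s\,\lambda_\omega$ and $L\sqrt{\log(p)/n}\le\lambda_\omega/2$, we get

$$\frac{\lambda_\omega}2\|v\|_1\le D\sqrt s\,\lambda_\omega\|v\|_M-\frac{\underline f}{32}\|v\|_M^2+2C_1m\lambda_\omega\le\frac{8D^2s\lambda_\omega^2}{\underline f}+2C_1m\lambda_\omega.$$

Thus $\|v\|_1\le R<r$. Hence $v=\hat\omega-\omega^*$, and $\|\hat\omega-\beta^*\|_1\le R+C_1m\le2R$.

**Debiasing step.** By the triangle inequality,

$$\|\beta^*+v-\hat\omega\|_1-\|\beta^*-\hat\omega\|_1\ge\|v\|_1-4R.$$

By (2) and the bound on $g$, the two error terms in (4) total at most

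$$(B\sigma_x+L)\sqrt{\log(p)/n_0}\,\|v\|_1\le\frac{\lambda_\delta}2\|v\|_1.$$

Adding the loss and the penalty as before gives

$$\frac{\underline f}{32}\|v\|_\Sigma^2+\frac{\lambda_\delta}2\|v\|_1\le4\lambda_\delta R.$$

Thus $\|v\|_1\le8R<r$. Hence $v=\hat\beta-\beta^*$, and

$$\|\hat\beta-\beta^*\|_1\le8R,\qquad\|\hat\beta-\beta^*\|_\Sigma^2\le128\,\lambda_\delta R/\underline f.$$

Since $R\lesssim s\sqrt{\log(p)/n}+m$, these bounds give (6) and (5). $\square$

# B Proof of Lemmas

## B.1 Proof of Lemma A.1

Fix $v$ with $\|v\|_1\le r$. Let $\xi$ equal $r\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/r$, for $j=1,\dots,p$, and equal $0$ with the remaining probability. Let $V$ be the average of $q$ independent copies of $\xi$, and let $V'$ be an independent copy of $V$. Both $V/2$ and $V-V'$ take values in $\Lambda_q$, and

$$\mathbb EV=v,\qquad\mathbb E\|V\|_1\le\|v\|_1,\qquad\mathbb E\|V-V'\|_M^2\le\frac2q\,\mathbb E\|\xi\|_M^2\le\frac{2\sigma_x^2r}q\|v\|_1.$$

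The point $V/2$ is the midpoint of $v$ and $V-v$, and $V-v=\mathbb E(V-V'\mid V)$. By convexity,

$$2H(V/2)\le H(v)+H(V-v)\le H(v)+\mathbb E\{H(V-V')\mid V\}.$$

Taking expectations proves (1). By (7) and $\mathbb E\|V\|_M^2\ge\|v\|_M^2$,

$$2\,\mathbb EH(V/2)\ge\frac c2\|v\|_M^2-\mu\|v\|_1,\qquad\mathbb EH(V-V')\le\Big(\frac{2\bar c\,\sigma_x^2r}q+2\mu\Big)\|v\|_1.$$

Substituting these two bounds into (1) proves the lemma. $\square$

## B.2 Proof of Lemma A.2

We have $\sum_k\alpha_k\nabla Q^{(k)}(\omega^*)=0$ and $\nabla Q^{(k)}(\omega^{(k)})=0$. Integrating the Hessians along the segments in Assumption 3.4 gives

$$\tilde\Sigma(\omega^*-\beta^*)=-\sum_{k\in\mathcal I}\alpha_k\nabla Q^{(k)}(\beta^*)=\sum_{k\in\mathcal I}\alpha_k\tilde\Sigma^{(k)}(\omega^{(k)}-\beta^*).$$

Multiply by $\tilde\Sigma^{-1}$, take $\ell_1$-norms, and use $\sum_k\alpha_k=1$. $\square$
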